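\documentclass[paper=a4,fontsize=10pt,DIV=12]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\addtokomafont{sectioning}{\rmfamily}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{AFP Algorithm, Its Normal Form and a Binary Counter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AFP Algorithm learns a Horn formula from queries, and refines at most one
stored example per negative counterexample. Majdoddin showed that refining all
eligible examples does not improve its worst-case complexity. We give a simpler
proof, which yields more: the modified algorithm can be forced to count in
binary, so it needs exponential time and exponentially many queries of both
kinds. We also give short proofs that the AFP Algorithm outputs a normal form
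and that this form is canonical.
\end{abstract}

\section{Introduction}

A \emph{Horn clause} states that a conjunction of variables implies a variable,
or implies False. A \emph{Horn formula} consists of finitely many such clauses,
all of which must hold.

Angluin, Frazier and Pitt \cite{AFP92} showed that an unknown Horn formula can
be learned in polynomial time from membership and equivalence queries. Their
\emph{AFP Algorithm} keeps a list of negative examples, and uses a negative
counterexample to \emph{refine} the first suitable member of the list.

Arias and Balc\'azar \cite{AB11} simplified the analysis. They also proved that
the output is always the same canonical \emph{normal form}, the basis of
Guigues and Duquenne \cite{GD86} extended to general Horn formulas. Majdoddin
\cite{Maj14} gave an independent treatment. In section~2 we derive the
polynomial bound and the form of the output from a known invariant, which we
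prove without induction.

Balc\'azar \cite[section 7]{Bal05} asked whether refining several members of
the list at once would be more efficient. Sierra and Santib\'a\~nez \cite{SS08}
proposed an algorithm that does so when the members provably stay independent.
The main theorem of \cite{Maj14} (Theorem 3.2 there) concerns the algorithm
AFP*, which refines every suitable member. It says that in the worst case AFP*
is no better than AFP in time, in equivalence queries or in membership queries.
That proof uses the normal form to define ordered sequences of counterexamples,
shows that the two algorithms agree on them, and constructs one on which AFP is
to attain its three worst-case bounds. For this last step it refers to the
analysis in \cite{AFP92}.

In section~3 we replace all these steps by one observation: on a chain of $m$
negative examples, a step of AFP* increments an $m$-bit counter. The argument
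needs no normal form and no tight analysis of AFP, since any polynomial bound
will do. The danger of multiple refinement was pointed out in \cite{AFP92}, and
\cite{Maj14} remarks, with no example or rate of growth, that AFP* can be
substantially worse than AFP. We know of no earlier exponential lower bound.

\subsection{Preliminaries}

Let $V$ be a set of $n$ variables and let $F$ stand for False. The symbol
$\subset$ denotes proper inclusion. An \emph{example} is a truth assignment,
identified with its set $x\subseteq V$ of true variables. A \emph{clause} is
written $\alpha\to a$, with \emph{antecedent} $\alpha\subseteq V$ and
$a\in V\cup\{F\}$. An example $x$ \emph{violates} it if $\alpha\subseteq x$ and
$a\notin x$, and \emph{satisfies} it otherwise. For
$\beta\subseteq V\cup\{F\}$, the \emph{implication} $\alpha\to\beta$ is the
conjunction of the clauses $\alpha\to a$ with $a\in\beta$. A \emph{formula} is
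a conjunction of implications.

The \emph{target} is a formula with $m$ implications. An example is
\emph{positive} if it satisfies the target and \emph{negative} otherwise. A
clause is \emph{valid} if all positive examples satisfy it. A \emph{membership
query} asks a teacher whether an example is positive. An \emph{equivalence
query} asks whether a formula $H$ is equivalent to the target. If it is not,
the teacher chooses a \emph{counterexample}, which satisfies exactly one of the
two. The worst case is taken over all targets of a given size and all choices
of the teacher. Every query is counted, whether or not it was asked before.

\section{The algorithm and its normal form}

For a formula $H$, let $\alpha^H$ be the set of all $a\in V\cup\{F\}$ such that
$H$ entails $\alpha\to a$. This set is the same for equivalent formulas.

\begin{definition}[Normal Form]\label{nf}
A formula $H=\bigwedge_i(\alpha_i\to\beta_i)$ is in \emph{normal form} if, for
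all $i$ and $j$,
\begin{enumerate}
\item $\beta_i=\alpha_i^H$,
\item $\alpha_j$ violates $\alpha_i\to\beta_i$ exactly when $i=j$.
\end{enumerate}
\end{definition}

This implies the three conditions of \cite[Definition 2.1]{Maj14}, the third
being read for $i\ne j$. Condition~1 is the right-saturation of \cite{AB11}. It
is not listed in \cite{Maj14}, but uniqueness requires it: otherwise the
equivalent formulas $(a\to ab)\wedge(b\to bc)$ and $(a\to abc)\wedge(b\to bc)$
would both qualify.

We use the version of the algorithm given in \cite{Maj14}.

\begin{quote}
\textbf{AFP Algorithm.} Keep a list $O=(s_1,s_2,\dots)$ and a set $P$ of
examples, both empty at first. They determine the hypothesis
\[
H=\bigwedge_{s\in O}\bigl(s\to\gamma(s)\bigr),\qquad
\gamma(s)=\{a\in V\cup\{F\} : \text{all } z\in P \text{ satisfy } s\to a\}.
\]
While the equivalence query for $H$ returns a counterexample $y$:
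\begin{itemize}
\item If $y$ violates $H$, so that $y$ is positive, add $y$ to $P$.
\item Otherwise $y$ is negative. Call $s\in O$ \emph{refinable} if $s\cap y$ is
negative (a membership query) and $s\cap y\subset s$. Replace the first
refinable $s$ by $s\cap y$. If there is none, append $y$ to $O$.
\end{itemize}
Output $H$.
\end{quote}

All members of $O$ are negative and all members of $P$ are positive. In
particular, $H$ contains every valid clause whose antecedent is in $O$.

\begin{lemma}[Property of $O$]\label{first}
At any time, if $s_j$ violates a valid clause $\alpha\to a$, then $s_j$ is the
first member of $O$ that contains $\alpha$.
\end{lemma}

The invariant and the refinability argument below come from \cite{AFP92}.
Compare the inductive proofs in \cite{BKOT23} and, for a variant,
\cite{AB11,ABT17}. We avoid the induction by tracing the violation back to a
single counterexample.

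\begin{proof}
The set $s_j$ is the intersection of the counterexamples that created or
refined position $j$. All of them contain $\alpha$, and one of them, say $y$,
does not contain $a$. Suppose that $\alpha\subseteq s_i$ with $i<j$, and let
$s\supseteq s_i$ be the set at position $i$ when $y$ arrived. Then $s\cap y$
violates $\alpha\to a$, so it is negative. The clause $s\to a$ is valid, so it
was part of the hypothesis, which $y$ satisfied. As $a\notin y$, this gives
$s\not\subseteq y$. Thus $s$ was refinable, and $y$ could not have been used at
the later position $j$.
\end{proof}

\begin{theorem}\label{poly}
The AFP Algorithm halts in time polynomial in $m$ and $n$, after $O(mn)$
equivalence queries and $O(m^2n)$ membership queries.
\end{theorem}

\begin{proof}
Each $s_j$ violates one of the $m$ implications of the target, and by
Lemma~\ref{first} it is the first member of $O$ containing that antecedent. So
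$|O|\le m$. A negative counterexample creates or shrinks some $s_j$, and a
positive one shrinks some $\gamma(s_j)$. None of these sets ever grows, because
$s_j$ only loses elements and $P$ only gains them. Hence there are at most
$m(n+1)$ counterexamples of each kind. Each costs at most $m$ membership
queries and polynomial time.
\end{proof}

The next two theorems are not needed in section~3. The first is deduced from
the invariant much as in \cite{AB11,ABT17}. The second follows by the usual
recursion for pseudo-closed sets \cite{GD86,GW99}.

\begin{theorem}\label{output}
The output of the AFP Algorithm is equivalent to the target and is in normal
form.
\end{theorem}

\begin{proof}
The last query certifies that $H$ is equivalent to the target. So for $s\in O$,
the clause $s\to a$ is in $H$ exactly when it is valid, which is condition~1.
Each $s_i$ violates some valid clause $\alpha\to a$, hence also the valid
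clause $s_i\to a$, and hence $s_i\to\gamma(s_i)$. By Lemma~\ref{first}, only
one position of $O$ can violate this implication, namely the first whose set
contains $s_i$. This is condition~2.
\end{proof}

\begin{theorem}[Canonicality]
Every formula is equivalent to a formula in normal form, which is unique up to
the order of its implications.
\end{theorem}

\begin{proof}
Theorems~\ref{poly} and~\ref{output} give existence. Let $H$ and $H'$ be
equivalent and in normal form. By condition~1, a common antecedent has the same
implication in both. Suppose that some set is an antecedent of just one of
them. Take such a set $\alpha$ minimal under inclusion, say an antecedent of
$H$. It violates $H$, so it violates an implication $\alpha'\to\beta'$ of $H'$,
and $\alpha'\subset\alpha$. By minimality this implication also belongs to $H$,
contrary to condition~2.
\end{proof}

\section{Refining every eligible set}

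Let AFP* be the algorithm that replaces \emph{every} refinable $s\in O$ by
$s\cap y$, and otherwise acts like AFP. In particular, it appends $y$ when no
set is refinable.

\begin{lemma}\label{counter}
On the target
\[
\varphi_m=\bigwedge_{1\le i\le m}(a_i\to b_i),
\]
the teacher can force AFP* to ask at least $2^m$ equivalence queries and at
least $2^{m-1}-1$ membership queries.
\end{lemma}

\begin{proof}
Put
\[
y_i=\{a_1,b_1,\dots,a_{i-1},b_{i-1},a_i\}\qquad(1\le i\le m).
\]
Then $y_1\subset\dots\subset y_m$, each $y_i$ is negative, and each
$y_i\cup\{b_i\}$ is positive. The teacher will give no negative counterexamples
other than the $y_i$. As they form a chain, every member of $O$ is then one of
them. Let $d_i=1$ if $y_i$ occurs in $O$ and $d_i=0$ otherwise. Read
$d_1d_2\dots d_m$ as a binary number $N$, which is $0$ at the start.

The teacher gives a positive counterexample whenever there is one. This leaves
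$O$ unchanged, and happens only finitely often because each adds a new element
to $P$. When there is none and $N<2^m-1$, the teacher gives $y_i$, where $i$ is
the largest index with $d_i=0$.

This is a counterexample, because $y_i$ satisfies $H$. Indeed, let $y_j\to c$
be a clause of $H$ with $y_j\subseteq y_i$. Then $j<i$, since $y_i$ is not in
$O$. The positive example $y_j\cup\{b_j\}$ is not a counterexample, so it
satisfies the clause. Hence $c\in y_j\cup\{b_j\}\subseteq y_i$.

The refinable members of $O$ are exactly the $y_j$ with $j>i$. AFP* replaces
all of them by $y_i$, or appends $y_i$ if there are none. The digits therefore
change as follows:
\[
d_1\dots d_{i-1}\,0\,1\dots1\quad\longmapsto\quad d_1\dots d_{i-1}\,1\,0\dots0.
\]
So $N$ increases by exactly one, and the teacher gives $2^m-1$ negative
counterexamples before any hypothesis is accepted. The $2^{m-1}-1$ increments
that start from an odd $N$ have $i<m$. Each of them refines a set, which takes
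a membership query.
\end{proof}

For $m=3$, writing $i$ for $y_i$, the list $O$ runs through
\[
(3),\quad(2),\quad(2,3),\quad(1,1),\quad(1,1,3),\quad(1,1,2),\quad(1,1,2,3).
\]

\begin{theorem}\label{main}
AFP* does not improve on AFP in worst-case time, number of equivalence queries
or number of membership queries. In fact all three are polynomially bounded in
$m$ and $n$ for AFP, while for AFP* all three are at least $2^{m-1}-1$ whenever
$n\ge 2m$.
\end{theorem}

\begin{proof}
Theorem~\ref{poly} gives the upper bounds. Lemma~\ref{counter} gives the lower
bounds, since its proof allows further variables in $V$ and each query takes at
least one step.
\end{proof}

In particular, the gap is exponential for $n=2m+1$, the case in which
\cite{Maj14} compares the two algorithms. We close with two extensions.

First, the proof of Lemma~\ref{counter} uses only two facts about the
hypothesis: its antecedents are members of $O$, and only finitely many positive
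counterexamples can come in a row. Both hold for the two original algorithms
of \cite{AFP92}, Horn and Horn1. These update $O$ as AFP does, and delete at
least one clause from $H$ after each positive counterexample. So they too
become exponential when every refinable set is refined. Deleting duplicates
from $O$ does not help, since it does not change the digits.

Second, the query counts do not improve even when $n$ is very large compared
with $m$, because the counter also works in base
$\ell=\lfloor n/m\rfloor\ge2$. Take the target
$\bigwedge_{i\le m}(a_{(i-1)\ell+1}\to a_{i\ell})$ and the chain
$x_k=\{a_1,\dots,a_k\}$. The examples $x_{i\ell}$ are positive. Those with
$(i-1)\ell<k<i\ell$ are negative, and form the $i$th \emph{block}. Let $d_i$
count the members of block $i$ that contain a member of $O$ from the same
block. When there is no positive counterexample, the teacher gives
$x_{i\ell-1-d_i}$ for the largest $i$ with $d_i<\ell-1$. It satisfies $H$ as
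before, with $x_{j\ell}$ in place of $y_j\cup\{b_j\}$. AFP* then raises $d_i$
by one and resets the later digits to $0$. This gives $\ell^m-1$ negative
counterexamples. At least $\ell^m/2-1$ of them arrive when $d_m\ne0$, and so
cause a refinement. Since $\ell^m\ge2^{m-2}n/m=\Omega(m^2n)$, both query counts
of AFP* are at least of the order of the bounds in Theorem~\ref{poly},
throughout the range $n\ge2m$.

\end{document}
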